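\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\vP}{v({\rm P})}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\newcommand{\algbox}[2]{\begin{center}\fbox{\begin{minipage}{0.93\textwidth}
{\bf #1}\begin{enumerate}\setlength{\itemsep}{1pt}#2\end{enumerate}
\end{minipage}}\end{center}}

\begin{document}
\title{Weighted maximin dispersion over the $\ell_p$-ball:\\
the limits of approximation without storing the points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted maximin dispersion problem asks for a point of the unit $\ell_p$-ball in $\R^n$ whose least weighted squared distance to $m$ given points is largest. For $p\ge2$, Wu, Xia and Wang obtained the approximation bound $(1-O(\sqrt{\ln(m)/n}))/2$ by a sampling method that need not store the points, and asked whether the bound extends to $1\le p<2$. We study algorithms that make $k$ passes over the points with $S$ bits of memory and return a point with a lower estimate of its value. With small memory, the bound does not extend. Let $n^2\le m\le\exp(n^{1/3})$. For fixed $1<p<2$, the best bound is of order $(\ln S/\ln m)^{2/p-1}$ when $n^{C_p}\le S\le m$ and $k\le S$. For $p=1$, the order $\ln n/\ln m$ is attained with $O(n^2)$ bits and cannot be improved while $kS\le m^{0.99}$. For fixed $p\ge2$, fixed $k$ and $\ln m=o(n)$, we find an exact threshold $r_k$: every smaller constant is attained while storing $O(1)$ points, and every larger one needs $\Omega(m^{1/k})$ bits. Here $r_1=2/3$, $r_2=0.827\ldots$ and $r_k=1-\frac1{2\sqrt3\,k}+O(k^{-2})$. All lower bounds are unconditional.

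\medskip\noindent{\bf Keywords} Maximin dispersion $\cdot$ Approximation algorithm $\cdot$ Data stream $\cdot$ Lower bound

\noindent{\bf Mathematics Subject Classification} 90C26 $\cdot$ 90C47 $\cdot$ 68W25 $\cdot$ 68Q17
\end{abstract}

\section{Introduction}
For the max-cut problem, semidefinite programming (SDP) raises the approximation bound $1/2$ of a random cut to $0.878$ \cite{GW}. This gain has a price in memory. If the edges are read once, with memory sublinear in the number of vertices, then no constant above $1/2$ is possible \cite{KK}.

This paper determines the corresponding limits for a continuous problem in which random signs also give $1/2$.

The problem is weighted maximin dispersion over the $\ell_p$-ball, $1\le p\le\infty$:
\[
{\rm (P)}\qquad \max_{\|x\|_p\le1}\Big\{f(x):=\min_{i=1,\ldots,m}\omega_i\|x-x^i\|_2^2\Big\},
\]
with given points $x^i\in\R^n$ and weights $\omega_i>0$. It arises in facility location and in choosing new interpolation points inside a trust region; see \cite{HA,WX}.

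Haines et al.\ \cite{HA} rounded an SDP relaxation of (P) and obtained, for $p=\infty$, the bound
\begin{equation}\label{bd}
\frac{1-O\big(\sqrt{\ln(m)/n}\big)}{2}.
\end{equation}
Wang and Xia \cite{WX} proved (\ref{bd}) for $p=2$. Wu, Xia and Wang \cite{WXW} proved it for all $p\ge2$, using a scaled random sign vector and no relaxation, and asked whether it extends to $1\le p<2$. Recently, Li, Xia and Xu \cite{LXX} showed that solving (P) exactly is strongly NP-hard for $p=1$.

Unlike an SDP solver, the method of \cite{WXW} can read each point once and forget it. In this paper we find out how far it can be improved by any algorithm with $k$ passes and $S$ bits of memory that returns a point and a lower estimate of its value. Running time is not restricted. There are three regimes; in the first two, $n$ is large and $n^2\le m\le\exp(n^{1/3})$.
\begin{itemize}
\item For $p=1$, a bound $r$ requires $kS\ge m/n^{O(1/r)}$. One random sparse vector attains $\Omega(\ln n/\ln m)$, which is therefore optimal in order while $kS\le m^{0.99}$.
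\item For fixed $1<p<2$, the best bound is $\Theta\big((\ln S/\ln m)^{2/p-1}\big)$ when $n^{C_p}\le S\le m$ and $k\le S$, where $C_p$ is a constant.
\item For fixed $2\le p\le\infty$, fixed $k$ and $\ln m=o(n)$, the denominator $2$ in (\ref{bd}) can be lowered to any constant above $1+\delta_k$ while storing $O(1)$ points. Any constant below $1+\delta_k$ requires $\Omega(m^{1/k})$ bits. The number $\delta_k$ is defined in (\ref{delta}), does not depend on $p$, and satisfies
\[
\delta_1=\frac12,\qquad \delta_2=\sqrt{\frac{\ln2}{8}-\frac{3-2\sqrt2}{4}},\qquad \delta_k=\frac1{2\sqrt3\,k}+O(k^{-2}).
\]
\end{itemize}
Thus the question of \cite{WXW} has a negative answer for algorithms that, like theirs, use little memory. We prove no lower bound for algorithms that store the whole input.

We know of no earlier memory lower bound for (P). The closest work concerns convex problems. For the minimum enclosing ball, Agarwal and Sharathkumar \cite{AS} derived one-pass lower bounds from nearly orthogonal vectors, and gave algorithms that react only to substantially violated points. A recent preprint \cite{MEB} proves a sharp one-pass lower bound for that problem by presenting many continuations before revealing the relevant one. Sections 4 and 5 use ideas of the same kind. Multi-pass results for linear programming and classification can be found in \cite{AKZ,CGW,CHW}. Other borrowed tools are credited where they are used.

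The paper proceeds as follows. Section 2 recalls the sampling algorithm and fixes the model. Section 3 treats $1\le p<2$. For $p\ge2$, Section 4 proves the lower bound, Section 5 gives the matching algorithm, and Section 6 evaluates $\delta_k$. Section 7 concludes.

We write $\|\cdot\|$ and $\dist$ for the Euclidean norm and distance, $B_p$ for the unit $\ell_p$-ball, $\vP$ for the optimal value and $x^*$ for an optimal solution. $P_E$ is the orthogonal projection onto a subspace $E$, and $\conv$ is the convex hull. A pair $(x^i,\omega_i)$ is called an \emph{item}. We put $\beta=\sqrt{2\ln(3m)/n}$.

\section{Approximation algorithms with limited memory}
In this section, we restate the algorithm of \cite{WXW} with a single sample, and then describe the class of algorithms that we compare it with.

\algbox{Algorithm 1: Sampling algorithm for $p\ge2$ \cite{WXW}.}{
\item Draw $\xi$ uniformly from $\{-1,1\}^n$ and set $\widetilde x=n^{-1/p}\xi$.
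\item Compute $f(\widetilde x)$ in one pass over the items. Output $\widetilde x$ and $f(\widetilde x)$.}

\begin{thm}[\cite{WXW}]
For $p\ge2$, Algorithm 1 gives $f(\widetilde x)\ge\frac{1-\beta}{2}\vP$ with probability at least $2/3$.
\end{thm}

A \emph{$k$-pass algorithm with $S$ bits} knows $n,m,p$ and has free access to a random string. It reads the items $k$ times in the same order, and keeps at most $S$ bits between consecutive items. It has \emph{approximation bound $r$} if, on every instance, with probability at least $2/3$, it returns $\widetilde x\in B_p$ and a number $\widetilde v$ with
\[
f(\widetilde x)\ge\widetilde v\ge r\cdot\vP .
\]
Input numbers are ratios of $n$-bit integers, so an item takes $O(n^2)$ bits. Algorithm 1 needs only $\xi$ and the item attaining the current minimum.

\begin{remark}\label{rem:point}
Our lower bounds use only that $r\,\vP\le\widetilde v\le\vP$. An algorithm that returns a point alone can evaluate it with one more pass and $O(n^2)$ more bits, so it is subject to the lower bounds for $k+1$ passes.
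\end{remark}

\begin{remark}
We describe hard instances with real data. In Theorems \ref{thm:lowsmall} and \ref{thm:lowbig} their coordinates are $O(1)$, their weights lie between a positive constant and $\exp(O(n^{1/3}))$, and the gaps to be detected are at least $1/n$. Rounding the data to $n$ bits changes $f$ by $2^{-\Omega(n)}$, so we ignore it.
\end{remark}

We shall need the classical lower bound for set disjointness.
\begin{thm}[\cite{KS,Ra}]\label{thm:disj}
Suppose that two players with shared randomness each hold a subset of an $N$-element set. Deciding whether the subsets intersect, with probability at least $2/3$ on every input, requires $\Omega(N)$ bits of communication.
\end{thm}

\section{Lower bound and matching algorithm for $1\le p<2$}
In this section, $p\in[1,2)$ is fixed, $n$ is sufficiently large, and $n^2\le m\le\exp(n^{1/3})$. Put $\zeta_t=t^{1/2-1/p}$, which decreases with $t$. The following estimates are standard \cite{Sch}; we include the short proof.

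\begin{lem}\label{lem:ent}
Let $1\le t\le n^{1/3}$ be an integer.
\begin{itemize}
\item[(a)] There is a set $\mathcal N_t\subseteq B_p$ of at most $(2n+1)^t$ points with $\dist(x,\mathcal N_t)\le\zeta_t$ for all $x\in B_p$.
\item[(b)] Any set of at least $n/2$ coordinates supports a set $\mathcal H_t$ of at least $n^{t/4}$ vectors with $\ell_p$-norm $1$, Euclidean norm $\zeta_t$ and pairwise distances at least $\zeta_t$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Round $x$ towards zero to a vector $t^{-1/p}z$ with $z\in\mathbb Z^n$. Then $\|z\|_1\le\|z\|_p^p\le t$, which leaves at most $(2n+1)^t$ choices. The squared error is at most $\sum_j\min\{|x_j|,t^{-1/p}\}^2\le t^{1-2/p}\|x\|_p^p$.

(b) Take $t$ disjoint blocks of $\lfloor n/(2t)\rfloor\ge4\sqrt n$ coordinates. Consider the vectors having exactly one nonzero entry, equal to $t^{-1/p}$, in each block. Two of them at distance less than $\zeta_t$ agree in more than $t/2$ blocks. Each is therefore that close to at most a fraction $2^t(4\sqrt n)^{-t/2}=n^{-t/4}$ of them. Choose $\mathcal H_t$ greedily.
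\end{proof}

The hard instances cover the ball with points, except possibly for a hole at one of many locations.

\begin{lem}\label{lem:hole}
Let $H\subseteq B_p$ be a finite set with pairwise distances at least $2\Delta>0$, and put $R(x)=\max\{\Delta,\dist(x,H)\}$. Suppose that a set $\mathcal A$ of at most $m/2$ points satisfies $\dist(x,\mathcal A)\le\kappa R(x)$ for all $x\in B_p$. If a $k$-pass algorithm with $S$ bits has approximation bound $r\ge5\kappa^2$, then $|H|<C_0kS$, where $C_0\ge1$ is an absolute constant.
\end{lem}
\begin{proof}
Since $r\le1$, we have $\kappa<1/2$. Give each $a\in\mathcal A$ the weight $R(a)^{-2}$. Let two players hold subsets of $H$. Each fills half of the input with those $a\in\mathcal A$ that are at distance at least $\Delta$ from all points of that player's subset. Unused positions receive the point $(3,0,\ldots,0)^T$ with weight $1$.

If the subsets share a point $h$, then every $a$ that occurs has $\|h-a\|\ge R(a)$, so $\vP\ge f(h)\ge1$. Suppose that they are disjoint. Each $a$ is at distance less than $\Delta$ from at most one point of $H$, so all of $\mathcal A$ occurs. For $x\in B_p$ take $a$ with $\|x-a\|\le\kappa R(x)$. As $R$ is $1$-Lipschitz, $R(a)\ge R(x)/2$. Hence $\vP\le4\kappa^2$.

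Thus $\widetilde v$ decides disjointness. The players simulate the algorithm with at most $2kS$ bits of communication, and Theorem \ref{thm:disj} applies.
\end{proof}

\begin{thm}\label{thm:lowsmall}
Fix $1\le p<2$, let $n$ be large and let $n^2\le m\le\exp(n^{1/3})$. There is an absolute constant $C$ such that the approximation bound $r$ of every $k$-pass algorithm with $S$ bits satisfies
\begin{align}
r&\le C\Big(\frac{\ln(kS)}{\ln m}\Big)^{2/p-1}&&\text{if }S\ge n,\label{lowp}\\
r&\le C\,\frac{\ln n}{\ln(m/(kS))}&&\text{if }p=1\text{ and }kS<m.\label{low1}
\end{align}
\end{thm}
\begin{proof}
For (\ref{lowp}), let $s=\lceil4\ln(C_0kS)/\ln n\rceil$ and $t=\lfloor\ln(m/2)/\ln(2n+1)\rfloor$. Then $1\le t\le n^{1/3}$ and $s/t=O(\ln(kS)/\ln m)$. If $s\ge t$, the claim follows from $r\le1$. Otherwise apply Lemma \ref{lem:hole} with
\[
H=\mathcal H_s,\qquad \Delta=\zeta_s/2,\qquad \mathcal A=\mathcal N_t,\qquad \kappa=2\zeta_t/\zeta_s .
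\]
Since $|H|\ge C_0kS$, we get $r<5\kappa^2=20(s/t)^{2/p-1}$.

For (\ref{low1}), we may assume $m/(kS)\ge n^4$. This time all holes lie on one edge of $B_1$. Put $N=\lceil C_0kS\rceil$, $\Delta=1/(2N)$ and
\[
H=\{(j/N,\,1-j/N,\,0,\ldots,0)^T: j=1,\ldots,N\}.
\]
For $h\in H$ and $x\in B_1$ we have $\sum_{j\ge3}|x_j|\le1-|x_1|-|x_2|\le|x_1-h_1|+|x_2-h_2|$. This is the cone inequality of sparse recovery \cite{CRT}, and it gives
\begin{equation}\label{cone}
\|x-h\|_1\le2\sqrt2\,\|x-h\|\le3\|x-h\|.
\end{equation}
Let $t=\lfloor\ln(m/(2nN))/\ln(2n+1)\rfloor$, so that $1\le t\le n^{1/3}$ and $t=\Omega(\ln(m/(kS))/\ln n)$. Let $\mathcal A$ be the union of the sets $h+3\lambda\mathcal N_t$ over $h\in H$ and $\lambda=2^l\Delta$, $0\le l\le\lceil\log_2(4N)\rceil$. There are at most $n$ values of $\lambda$, so $|\mathcal A|\le m/2$.

Given $x\in B_1$, let $h$ be a nearest point of $H$. Since $\Delta\le R(x)\le2$, some $\lambda$ lies in $[R(x),2R(x)]$. By (\ref{cone}), $x\in h+3\lambda B_1$, and so $\dist(x,\mathcal A)\le6t^{-1/2}R(x)$. Lemma \ref{lem:hole} yields $r<180/t$.
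\end{proof}

We now match these bounds by sampling sparse vectors. For $p=1$ put $s=1$ and $\mathcal Y_s=\{0\}$. For $p>1$, let $\theta_0$ be the largest power of two not exceeding $n^{-p/(p-1)}$. Let $\mathcal Y_s$ consist of the vectors in $B_p\cap\theta_0\mathbb Z^n$ with at most $s$ nonzero entries. Then $|\mathcal Y_s|\le n^{O(s)}$, with a constant depending on $p$. Write $\sigma_y=(1-\|y\|_p^p)^{1/p}$.

\algbox{Algorithm 2: Sampling algorithm for $1\le p<2$.}{
\item Let $t=\lceil4\ln(3m)/\ln n\rceil$. Input an integer $1\le s\le t$, with $s=1$ if $p=1$.
\item For each $y\in\mathcal Y_s$, draw $v_y$ uniformly from a set $\mathcal H_t$ supported outside the support of $y$. Form the feasible point $y+\sigma_yv_y$.
\item Evaluate $f$ at these points in one pass. Output the best one and its value.}

\begin{thm}\label{thm:upsmall}
Fix $1\le p<2$, let $n$ be large and let $n^2\le m\le\exp(n^{1/3})$. Algorithm 2 uses $O(n^2|\mathcal Y_s|)$ bits and has approximation bound $\frac1{49}(s/t)^{2/p-1}$.
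\end{thm}
\begin{proof}
Note that $t\le n^{1/3}$, and that one stored item per candidate suffices. We claim that some $y\in\mathcal Y_s$ satisfies
\begin{equation}\label{soft}
\sigma_y>0,\qquad \|x^*-y\|\le2\sigma_y\zeta_s .
\end{equation}
If $\|x^*\|\le\zeta_s$, which always holds for $p=1$, take $y=0$. Otherwise $\|x^*\|_\infty\ge1/n$, and we use soft thresholding, as in \cite{DJ}. For $\theta>0$ put
\[
u_j=|x_j^*|/\theta,\qquad \Psi(\theta)=\sum_j\min\{u_j,1\}\,u_j^{p-1}.
\]
The largest coordinate alone gives $\Psi(\theta_0)\ge n\ge s$, while $\Psi(\theta)\le\theta^{-p}$. Let $\theta\ge\theta_0$ be the largest power of two with $\Psi(\theta)\ge s$, and set
\[
y_j={\rm sign}(x_j^*)\,\theta\max\{\lfloor u_j\rfloor-1,0\}.
\]
Since $\Psi(2\theta)<s$, fewer than $s$ indices have $u_j\ge2$. Thus $y\in\mathcal Y_s$. Moreover, $|x_j^*|-|y_j|$ lies between $\theta\min\{u_j,1\}$ and $2\theta\min\{u_j,1\}$. Therefore
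\[
\|x^*-y\|^2\le4\theta^2\Psi(\theta),\qquad
\sigma_y^p\ge\sum_j(|x_j^*|-|y_j|)\,|x_j^*|^{p-1}\ge\theta^p\Psi(\theta).
\]
So $\|x^*-y\|\le2\sigma_y\Psi(\theta)^{1/2-1/p}$, which proves (\ref{soft}).

Let $x=y+\sigma_yv_y$. Each $x^i$ is at distance less than $\sigma_y\zeta_t/2$ from at most one point of $y+\sigma_y\mathcal H_t$, and $|\mathcal H_t|\ge3m$. So with probability at least $2/3$ we have $\|x-x^i\|\ge\sigma_y\zeta_t/2$ for all $i$. Since $\|x^*-x\|\le3\sigma_y\zeta_s$, it then follows that
\[
\|x^*-x^i\|\le(1+6\zeta_s/\zeta_t)\|x-x^i\|\le7(\zeta_s/\zeta_t)\|x-x^i\| .
\]
Square, multiply by $\omega_i$ and minimize over $i$.
\end{proof}

\begin{remark}
For $p>1$ and $n^{C_p}\le S\le m$, choosing $s$ as a small multiple of $\ln S/\ln n$ matches (\ref{lowp}) up to a constant factor whenever $k\le S$. For $p=1$, Theorem \ref{thm:upsmall} matches (\ref{low1}) whenever $kS\le m^{0.99}$. At $m=\lfloor\exp(n^{1/3})\rfloor$ the bound (\ref{bd}) tends to $1/2$, whereas for every $p<2$ the best bound with $k$ and $S$ polynomial in $n$ tends to $0$.
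\end{remark}

\section{Lower bound for $p\ge2$}
In this section and the next, $2\le p\le\infty$. We multiply the ball and the points by $n^{1/p-1/2}$, which does not affect approximation bounds, and keep the notation $x^i$, $x^*$, $f$, $\vP$. By H\"older's inequality, the new feasible set $K$ satisfies
\[
\{-n^{-1/2},n^{-1/2}\}^n\subseteq K\subseteq B_2 .
\]
Let $\mathcal F_k$ be the set of measurable functions $F:\R\to[0,1]$ with $F=0$ on $(-\infty,0)$, $F=1$ on $[k-1,\infty)$, and $F(u)\le F(u+1)$ for all $u$. Define
\begin{equation}\label{delta}
\Var_s(F)=\int_{s-1}^sF^2-\Big(\int_{s-1}^sF\Big)^2,\qquad
\delta_k=\Big(\inf_{F\in\mathcal F_k}\sup_{s\in\R}\Var_s(F)\Big)^{1/2},\qquad r_k=\frac1{1+\delta_k}.
\end{equation}
Clearly $\delta_k\le1/2$, and Section 6 shows that $\delta_k>0$. We first turn (\ref{delta}) into a finite system of inequalities. Congruences below are modulo $q$.

\begin{lem}\label{lem:dual}
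Let $0<d<\delta_k$. There are an integer $q\ge2$, positive numbers $\mu_1,\ldots,\mu_D$ with sum $1$, where $D=kq-1$, and pairs $(b_i,\gamma_i)\in\R^D\times\R$, $0\le i<q$, with the following properties. Write $y_t=(\sqrt{\mu_1},\ldots,\sqrt{\mu_t},0,\ldots,0)^T$ for $0\le t\le D$. Then
\begin{equation}\label{dual}
b_i^Ty_t\ge\gamma_i\quad(t\equiv i),\qquad \sum_ib_i=0,\qquad \sum_i\gamma_i\ge d\sum_i\|b_i\|>0 .
\end{equation}
Moreover, $\gamma_i=0$ if $b_i=0$, and $\|b_i\|+\gamma_i>0$ otherwise.
\end{lem}
\begin{proof}
Choose $q$ with $\delta_k^2-1/q>d^2$. Let $\Lambda$ be the set of $(\lambda_0,\ldots,\lambda_D)\ge0$ with $\sum_{t\equiv i}\lambda_t=1$ for every $i$. For $\lambda\in\Lambda$ and $t\in\mathbb Z$ put $c_t=\sum_{t'\le t,\,t'\equiv t}\lambda_{t'}$. Then $F(u)=c_{\lfloor qu\rfloor}$ belongs to $\mathcal F_k$.

The number $V_l(\lambda)=\Var_{l/q}(F)$ is the variance of $c_{l-q},\ldots,c_{l-1}$. It is convex in $\lambda$ and vanishes unless $1\le l\le D$. Since $s\mapsto\Var_s(F)$ is $2$-Lipschitz, $\max_lV_l(\lambda)\ge\delta_k^2-1/q$. By the minimax theorem there is a probability vector $\mu$ with
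\[
\Phi(\lambda):=\sum_l\mu_lV_l(\lambda)\ge d^2\qquad\text{for all }\lambda\in\Lambda .
\]
The slack in the choice of $q$ lets us take all $\mu_l>0$.

Put $w_i=\sum_{t\equiv i}\lambda_ty_t$ and $\bar w=\frac1q\sum_iw_i$. The $l$-th entry of $w_i$ is $\sqrt{\mu_l}(1-c_t)$, where $t\equiv i$ and $l-q\le t<l$. Hence $\Phi=\frac1q\sum_i\|w_i-\bar w\|^2$. Take $\lambda$ minimizing $\Phi$, and let $b_i=w_i-\bar w$ and $\gamma_i=b_i^Tw_i$. First-order optimality gives $b_i^T(y_t-w_i)\ge0$ for $t\equiv i$. Also $\sum_ib_i=0$, so
\[
\sum_i\gamma_i=\sum_i\|b_i\|^2=q\Phi\ge\sqrt\Phi\,\sum_i\|b_i\| .
\]
Finally, let $b_i\ne0$. If $\|w_i\|<1$, then $\gamma_i>-\|b_i\|$. If $\|w_i\|=1$, then $\gamma_i=1-\bar w^Tw_i\ge0$.
\end{proof}

Next we define a game for $q$ players. Let $X_0,\ldots,X_D$ be a Markov chain on finite sets, with $X_0$ constant, and extend it by an independent fair bit $X_{D+1}$. Player $i$ has a rooted tree $T_i$ of height $D+1$. A node at depth $t\le D$ has $N$ children if $t\equiv i$, and one child otherwise. So $T_i$ has $N^k$ leaves.

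Draw $J_0,\ldots,J_D$ independently and uniformly from $\{1,\ldots,N\}$. The \emph{spine} of $T_i$ is the root-to-leaf path that takes child $J_t$ at each depth $t\equiv i$. Label every spine by the same sequence $X_0,\ldots,X_{D+1}$. Label each other node by an independent transition of the chain from its parent's label.

Player $i$ sees the labelled tree $T_i$ but is not told its spine. For $t=0,\ldots,D$, the player $i\equiv t$ broadcasts an $S$-bit message $M_t$, determined by that player's tree and the earlier messages. The following lemma is proved by round elimination, in the manner of \cite{GM,MNSW}.

\begin{lem}\label{lem:game}
No function of $M_0,\ldots,M_D$ equals $X_{D+1}$ with probability above $\frac12+kq\sqrt{S/N}$.
\end{lem}
\begin{proof}
Put $G_t=(X_0,\ldots,X_t,J_0,\ldots,J_{t-1},M_0,\ldots,M_{t-1})$. Let $Y_t$ consist of $J_t,\ldots,J_D$ and the $q$ labelled subtrees rooted at the spine nodes of depth $t$. Call a joint law of $(G_t,Y_t)$ \emph{fresh} if, given $G_t$, the variable $Y_t$ has the law that the construction gives it conditionally on $X_t$ alone. We show by induction that the true law is within total variation distance $t\sqrt{S/N}$ of a fresh law. This is clear for $t=0$.

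Let $i\equiv t$. Let $W=(W_1,\ldots,W_N)$ be the labelled subtrees rooted at the children of the depth-$t$ spine node of $T_i$. For each player $j$, let $O_j$ be the labels of $T_j$ outside the subtree of its depth-$t$ spine node. Given $X_0,\ldots,X_t$ and $J_0,\ldots,J_{t-1}$, the variables $O_0,\ldots,O_{q-1},Y_t$ are independent. Prescribing the earlier messages imposes one separate condition on each player's tree. Hence the law of $O_i$ given $(G_t,Y_t)$ depends only on $(G_t,W)$, and the same is true of $M_t$.

Now pass to the fresh law and generate $M_t$ from $(G_t,W)$ by this same rule, extended arbitrarily where it is undefined. This does not increase the total variation distance. Fix $G_t$. The $W_j$ are independent and identically distributed, and $J_t$ is uniform and independent of $(W,M_t)$. So the mutual information satisfies
\[
I(W_{J_t};M_t,J_t)=\frac1N\sum_jI(W_j;M_t)\le\frac{I(W;M_t)}N\le\frac SN .
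\]
The law of $Z=(X_{t+1},Y_{t+1})$ given $(W,J_t,M_t)$ depends only on $W_{J_t}$. Thus $I(Z;M_t,J_t)\le S/N$. By Pinsker's inequality, a change of at most $\sqrt{S/N}$ in total variation makes $Z$ independent of $(M_t,J_t)$ given $G_t$, with its original law given $X_t$. The resulting law of $(G_{t+1},Y_{t+1})$ is fresh, which completes the induction.

After the step $t=D$, we have a law within $kq\sqrt{S/N}$ of the true one under which $X_{D+1}$ is a fair bit independent of all messages.
\end{proof}

\begin{thm}\label{thm:lowbig}
For every $k\ge1$ and $\varepsilon>0$ there is $c>0$ with the following property. If $2\le p\le\infty$ and $1/c\le m\le e^{cn}$, then every $k$-pass algorithm with approximation bound $r_k+\varepsilon$ uses at least $c\,m^{1/k}$ bits.
\end{thm}
\begin{proof}
Choose $0<d<\delta_k$ and $\eta>0$ with
\begin{equation}\label{gap}
(r_k+\varepsilon)(1-\eta)>\frac{1+\eta}{1+d}.
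\end{equation}
Apply Lemma \ref{lem:dual} and put $N=\lfloor(m/q)^{1/k}\rfloor$. Constants below depend only on $k$ and $\varepsilon$.

\emph{The chain.} Let $X_0=0\in\R^n$. Independently in each coordinate, let $X_t$ take the values $\pm\sqrt{(\mu_1+\cdots+\mu_t)/n}$, with conditional mean equal to that coordinate of $X_{t-1}$. This is a martingale with $\E\|X_t-X_{t-1}\|^2=\mu_t$. Its endpoint $X_D$ is a unit vector in $K$.

\emph{The instance.} Consider a leaf of $T_i$ whose path has labels $X'_0,\ldots,X'_{D+1}$. Let $A$ be the $n\times D$ matrix with columns $(X'_l-X'_{l-1})/\sqrt{\mu_l}$. If $b_i\ne0$, associate with the leaf
\[
a=-\frac{Ab_i}{\|b_i\|},\qquad \omega=\frac{\|b_i\|}{2(\|b_i\|+\gamma_i)} .
\]
The leaf contributes the item $(a,\omega)$ if $b_i\ne0$ and $X'_{D+1}=1$. Otherwise it contributes the origin with weight $1$. List the items of players $0,\ldots,q-1$ in this order, and pad to length $m$ with more such copies of the origin. The players can simulate $k$ passes with the messages $M_0,\ldots,M_D$.

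\emph{Concentration.} Condition on $J_0,\ldots,J_D$. Martingale increments are uncorrelated, so $\E A^TA=I$ and $\E\|a\|^2=1$. For a leaf off the spine, the last spine node on its path has some depth $t\equiv i$. The first $t$ increments of the path are those of $X$. Given $X_t$, the later ones have mean zero and are independent of $X_D$. Thus $\E A^TX_D=y_t$, and (\ref{dual}) gives
\[
\E\,\omega\|X_D-a\|^2=\omega\Big(2+\frac{2b_i^Ty_t}{\|b_i\|}\Big)\ge1 .
\]
Both $\|a\|^2$ and $\omega\|X_D-a\|^2$ are sums of $n$ independent terms of size $O(1/n)$. By Hoeffding's inequality, except with probability $me^{-\Omega(n)}$, all trees with $b_i\ne0$ satisfy
\begin{equation}\label{conc}
\omega\|X_D-a\|^2\ge1-\eta\ \text{ at every leaf off the spine},\qquad \|a\|^2\le1+2\eta\ \text{ at the spine leaf}.
\end{equation}
For small $c$, the exceptional probability is at most $1/12$.

\emph{The gap.} Assume (\ref{conc}). If $X_{D+1}=0$, the spine leaves contribute the origin, so $\vP\ge f(X_D)\ge1-\eta$. If $X_{D+1}=1$, the spine leaf of each tree with $b_i\ne0$ contributes its point $a_i$. These leaves share one matrix $A$, so $\sum_i\|b_i\|a_i=0$. Hence every $x\in K$ satisfies
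\[
2f(x)\sum_i(\|b_i\|+\gamma_i)\le\sum_{i:\,b_i\ne0}\|b_i\|\,\|x-a_i\|^2\le(2+2\eta)\sum_i\|b_i\| .
\]
By (\ref{dual}), $\vP\le(1+\eta)/(1+d)$.

By (\ref{gap}), the number $\widetilde v$ reveals $X_{D+1}$ with probability at least $2/3-1/12=7/12$. Fix the best random string. Lemma \ref{lem:game} gives $S\ge N/(12kq)^2$, which proves the theorem.
\end{proof}

\begin{exam}
For $k=1$, two players suffice. The first supplies many random points of $\{\pm n^{-1/2}\}^n$, each with weight $1/2$. The second supplies a point $-u$ with weight $1/4$, where $u$ is another such vector. If $u$ is independent of the earlier points, then $f(u)\approx1$. If $u$ is one of them, then
\[
f(x)\le\min\Big\{1-u^Tx,\ \frac{1+u^Tx}2\Big\}\le\frac23\qquad\text{for all }x\in K.
\]
To distinguish the two cases, the algorithm must remember whether it has seen $u$.
\end{exam}

\section{Matching algorithm for $p\ge2$}
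In this section, we show that $r_k$ can be approached with a constant number of stored items. The algorithm follows the projections of $x^*$ onto a growing subspace, so that each item is nearly satisfied at the $k$ moments when it is read. The first lemma merges these points into one.

\begin{lem}\label{lem:center}
Let $u_{j,i}$, $0\le j<k$, $1\le i\le m$, be pairwise orthogonal vectors with $\sum\|u_{j,i}\|^2\le1$. Let $y_{j,i}$ be their partial sums in lexicographic order, and $C_i=\conv\{y_{0,i},\ldots,y_{k-1,i}\}$. Then some $z\in\conv\bigcup_iC_i$ has $\dist(z,C_i)\le\delta_k$ for all $i$.
\end{lem}
\begin{proof}
By the minimax theorem, it suffices to find, for each probability vector $\nu\in\R^m$ and each $F\in\mathcal F_k$, a point $z\in\conv\bigcup_iC_i$ with $\sum_i\nu_i\dist(z,C_i)^2\le\sup_s\Var_s(F)$. Put $\sigma_i=\nu_1+\cdots+\nu_{i-1}$. Let $\theta$ be uniform on $[0,1)$. When $\sigma_i\le\theta<\sigma_{i+1}$, set
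\[
w=\sum_{j=0}^{k-1}\big(F(\theta+j)-F(\theta+j-1)\big)\,y_{j,i}\in C_i .
\]
The vector $u_{j',i'}$ occurs in $y_{j,i}$ exactly when $\theta+j\ge s$, where $s=j'+\sigma_{i'}$. So its coefficient in $w$ is $1-F(\theta')$, where $\theta'$ is the point of $[s-1,s)$ congruent to $\theta$ modulo $1$. This coefficient has variance $\Var_s(F)$. By orthogonality, $\E\|w-\E w\|^2\le\sup_s\Var_s(F)$. Take $z=\E w$.
\end{proof}

For $y\in K$ let
\[
\phi(y)=\max\{\|x\|^2: x\in K,\ |x_j|\ge|y_j|\text{ for all }j\}.
\]
This is the largest trace that the SDP relaxation of \cite{HA} allows at $y$. The constraints are jointly convex in $y$ and the variables $x_j^2$, so $\phi$ is concave. Also $\phi(0)=1$ and $\phi(y)\ge\|y\|^2$. For $0\le\tau\le1$, the set $K_\tau=\{y\in K:\phi(y)\ge\tau\}$ is compact, convex and invariant under coordinate permutations, and it contains $0$.

\begin{lem}\label{lem:round}
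From $y\in K$ alone one can generate a random $\widetilde x\in K$ with $\|\widetilde x\|^2=\phi(y)$ such that, with probability at least $2/3$, $(x^i)^T(\widetilde x-y)\le\beta\|x^i\|$ for all $i$.
\end{lem}
\begin{proof}
Let $\theta\ge0$ be the largest number for which the vector $\bar x$ with $\bar x_j=\max\{|y_j|,\theta\}$ lies in $K$. Then $\theta\le n^{-1/2}$, and $\bar x$ is on the boundary of $K$. We claim that $\|\bar x\|^2=\phi(y)$. This is clear if $p=\infty$ or $\theta=0$. Otherwise, for any $x$ allowed in the definition of $\phi(y)$, convexity of $u\mapsto u^{p/2}$ gives
\[
0\ge\sum_j(|x_j|^p-\bar x_j^p)\ge\frac p2\sum_j\bar x_j^{p-2}(x_j^2-\bar x_j^2)\ge\frac p2\,\theta^{p-2}\big(\|x\|^2-\|\bar x\|^2\big).
\]
The last step uses that $|x_j|\ge\bar x_j$ whenever $\bar x_j>\theta$. This proves the claim.

Let $\widetilde x_j=y_j$ if $|y_j|\ge\theta$. Otherwise let $\widetilde x_j=\pm\theta$ with mean $y_j$, independently. By Hoeffding's inequality, each of the $m$ inequalities fails with probability at most $e^{-n\beta^2/2}=1/(3m)$.
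\end{proof}

For $p>2$ an orthogonal projection may leave $K$, so we restrict the subspaces. If $p=2$, call every subspace \emph{admissible}. If $p>2$, the admissible subspaces are $\{0\}$ and the spaces of vectors that are constant on the parts of a partition of the coordinates. In both cases $P_EK_\tau\subseteq K_\tau$ for admissible $E$. Indeed, $K_\tau=B_2$ for $p=2$, and averaging over parts is an average of permutations. The next lemma and its use follow the energy-increment proof of weak regularity \cite{FK}.

\begin{lem}\label{lem:refine}
Let $0<\eta<1$, let $E$ be admissible and let $\|b\|\le1$. There is an admissible $E[b]\supseteq E$ with $\dim E[b]\le C(p,\eta)(1+\dim E)$ and $|b^T(x-P_{E[b]}x)|\le\eta$ for all $x\in K$.
\end{lem}
\begin{proof}
For $p=2$, add $b$ to $E$. For $p>2$, choose $M$ with $M^{2/p-1}\le\eta/4$. The set $L=\{j:|b_j|>M/\sqrt n\}$ has at most $n/M^2$ elements. By H\"older's inequality, the restriction of any point of $K$ to $L$ has norm at most $(|L|/n)^{1/2-1/p}\le\eta/4$.

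Write $b=b_L+b'+e$, where $b_L$ is the restriction of $b$ to $L$, and $b'$ is $b-b_L$ rounded to the nearest multiples of $\eta/\sqrt n$. Then $\|e\|\le\eta/2$. Refine the partition of $E$ (the one-part partition if $E=\{0\}$) by the at most $2M/\eta+3$ level sets of $b'$. The inner products of $x-P_{E[b]}x$ with $b_L$, $b'$ and $e$ are at most $\eta/2$, $0$ and $\eta/2$ in absolute value.
\end{proof}

Given a guess $\tau$ of $\|x^*\|^2$, define
\[
h_i=\omega_i(1+\|x^i\|^2),\qquad b^i=\frac{2x^i}{1+\|x^i\|^2},\qquad g_i(y)=\omega_i\big(\tau-2(x^i)^Ty+\|x^i\|^2\big).
\]
The gradient of $g_i$ is $-h_ib^i$, and $\|b^i\|\le1$. For each $E$ and $\tau$, fix an $\eta$-net of $E\cap K_\tau$ consisting of at most $(3/\eta)^{\dim E}$ of its points.

\algbox{Algorithm 3: $k$-pass algorithm for $p\ge2$.}{
\item Input $\varepsilon\in(0,1)$ and let $\eta=\varepsilon/10$. For each integer power $V$ of $1+\eta$ and each $\tau\in\eta\mathbb Z\cap[0,1]$, start a \emph{run} with $E=\{0\}$ and $y=0$.
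\item On reading item $i$, \emph{update} each run with $g_i(y)<V-4\eta h_i$. That is, replace $E$ by $E[b^i]$, and split the run into one run for each point $y$ of the new net with $g_i(y)\ge V-4\eta h_i$. Delete runs with $V>2h_i$ or with more than $\eta^{-2}$ updates.
\item After $k$ passes, let $C_i$ be the convex hull of the $k$ points that a run held just after reading item $i$. Select a run with the largest $V$ for which some $z\in K_\tau$ has $\dist(z,C_i)\le\delta_k+\eta$ for all $i$.
\item Let $r=(1-\beta)/(1+\delta_k+5\eta)$. Apply Lemma \ref{lem:round} to $rz$. Output $\widetilde x$ and $\widetilde v=rV$.}

\begin{thm}\label{thm:upbig}
Fix $2\le p\le\infty$, $k\ge1$ and $\varepsilon\in(0,1)$, and suppose that $\beta<1$. Algorithm 3 stores $O(1)$ items and $O(\ln(2m))$ further bits, with constants depending on $p,k,\varepsilon$. It has approximation bound
\[
\frac{1-\sqrt{\frac2n\ln(3m)}}{1+\delta_k+\varepsilon}.
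\]
\end{thm}
\begin{proof}
\emph{Memory.} Let $U$ be the least $h_i$ read so far, and store an item attaining it. Runs with $V>2U$ have been deleted. Since $g_i(0)\ge0$, runs with $V\le4\eta U$ are still in their initial state and need no storage. This leaves $O(1)$ pairs $(V,\tau)$. The number of updates is bounded, and hence so are the dimensions, the net sizes and the number of runs. For each update, a run records its time, its item and the chosen net index. These data determine all the sets $C_i$.

\emph{Some run with large $V$ qualifies.} Take $V\le\vP<(1+\eta)V$ and $\tau\le\|x^*\|^2<\tau+\eta$. Then $V\le2h_i$ and $g_i(x^*)\ge V-\eta h_i$ for all $i$. Also $x^*\in K_\tau$, so $P_Ex^*\in K_\tau$ for every admissible $E$. Follow the run that always picks a net point within $\eta$ of $P_Ex^*$. At an update from $E$ to $E'$, the update test and Lemma \ref{lem:refine} give
\[
g_i(P_Ex^*)<V-3\eta h_i,\qquad g_i(P_{E'}x^*)\ge V-2\eta h_i .
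\]
So the new net point is allowed, and $\|P_{E'}x^*-P_Ex^*\|>\eta$. The subspaces are nested, so these increments are orthogonal and their squared norms sum to at most $1$. Thus the run is never deleted. Apply Lemma \ref{lem:center} to the successive projections. Each is within $\eta$ of the point held by the run, so the run qualifies in Step 3.

\emph{The selected run gives a good point.} We have $g_i\ge V-4\eta h_i$ on $C_i$, so $g_i(z)\ge V-(\delta_k+5\eta)h_i$. By concavity, $\phi(rz)\ge r\tau+1-r$. On the event of Lemma \ref{lem:round}, for every $i$,
\begin{align*}
\omega_i\|\widetilde x-x^i\|^2&\ge\omega_i\big(r\tau+1-r-2r(x^i)^Tz-2\beta\|x^i\|+\|x^i\|^2\big)\\
&\ge r\,g_i(z)+(1-r-\beta)h_i\\
&\ge rV+\big(1-\beta-r(1+\delta_k+5\eta)\big)h_i=rV .
\end{align*}
Finally, $V\ge\vP/(1+\eta)$ and $(1+\eta)(1+\delta_k+5\eta)\le1+\delta_k+\varepsilon$.
\end{proof}

\begin{remark}
For $z=0$, Step 4 samples exactly as Algorithm 1 does. The improvement comes from shifting the mean of the sample to $rz$. The constants in Theorem \ref{thm:upbig} are very large, and its purpose is to show that Theorem \ref{thm:lowbig} is sharp.
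\end{remark}

\section{Values of the threshold}
In this section, we solve (\ref{delta}) for $k=1,2$ and estimate it for all $k$.

\begin{thm}
We have $\delta_1=\frac12$, $\delta_2^2=\frac{\ln2}8-\frac{3-2\sqrt2}4$, and
\[
\frac1{2\sqrt3\,k}\le\delta_k\le\frac1{2\sqrt3\,(k-1)}\qquad(k\ge2).
\]
Hence $r_1=2/3$, $r_2=0.827\ldots$ and $r_k=1-\frac1{2\sqrt3\,k}+O(k^{-2})$.
\end{thm}
\begin{proof}
The only member of $\mathcal F_1$ is the unit step, for which $\Var_s=s(1-s)$ on $[0,1]$. For $k\ge2$, the function $F(u)=u/(k-1)$ on $[0,k-1]$ gives the upper bound. For any $F\in\mathcal F_k$, the Cauchy--Schwarz inequality gives
\[
\int_0^1\Big(\frac12-u\Big)F(s-u)\,du\le\sqrt{\Var_s(F)/12}.
\]
Since $\int_0^kF(s-u)\,ds=\int_0^kF-u$, the left side integrates to $1/12$ over $s\in[0,k]$. This gives the lower bound.

Now let $k=2$. Put $s_1=(3-\sqrt2)/2$ and $s_0=s_1-\frac14\ln2>\frac12$. Define a nondecreasing $F\in\mathcal F_2$ by $F(1-u)=1-F(u)$ and
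\[
F(u)=\tfrac12\ \text{ on }[\tfrac12,s_0],\qquad F(u)=\tfrac12e^{2(u-s_0)}\ \text{ on }[s_0,s_1],\qquad F(u)=\tfrac1{\sqrt2}\ \text{ on }[s_1,1).
\]
Let $g(s)=\int_{s-1}^sF$. Then $g(2-s)=1-g(s)$ and $\Var_{2-s}(F)=\Var_s(F)$. Since $\int_{s_0}^1F=1/4$, we have $g(s_0)=1/4$. On $[0,1]$, the derivative of $\Var_s(F)$ is $F(s)(F(s)-2g(s))$. It is nonnegative before $s_0$, zero on $[s_0,s_1]$ and nonpositive afterwards. Direct integration then gives
\[
\sup_s\Var_s(F)=\int_0^{s_0}F^2-\frac1{16}=\frac{\ln2}8-\frac{3-2\sqrt2}4 .
\]

To prove optimality, let $\mu$ be the probability measure, symmetric about $1$, that has density $4e^{-4(s-s_0)}$ on $[s_0,s_1]$ and no other mass in $[0,1]$. It is supported where $\Var_s(F)$ is largest. So it suffices to show that $F$ minimizes the convex functional $\int\Var_s(\cdot)\,d\mu(s)$. The gradient of this functional at $u\in(0,1)$ is $2\Gamma(u)$, where
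\[
\Gamma(u)=\int_u^{u+1}\big(F(u)-g(s)\big)\,d\mu(s).
\]
On $[\frac12,s_0]$ the integral covers the whole support of $\mu$, and $\Gamma=0$ by symmetry. On $[s_0,s_1]$ put $M(u)=\mu([u,2])=e^{-4(u-s_0)}$. There $g=F/2$, so $\Gamma'=F'M+(F-g)M'=0$. On $[s_1,1)$, $\Gamma$ is constant. By symmetry, $\Gamma$ vanishes on all of $(0,1)$.
\end{proof}

\section{Conclusions}
We have located the limits of approximating (P) without storing the points. For $p\ge2$ and $\ln m=o(n)$, the constant $1/2$ of \cite{WXW} can be raised arbitrarily close to $2/3$ in one pass and to $r_k$ in $k$ passes, and going further takes $\Omega(m^{1/k})$ bits. For $1\le p<2$ and superpolynomial $m\le\exp(n^{1/3})$, polynomially many passes and bits give no constant bound at all. For $p=1$, a constant bound then needs $kS\ge m^{1-o(1)}$. We leave one question open. For $p\ge2$ and algorithms with polynomial memory that return a point without an estimate of its value, Remark \ref{rem:point} places the $k$-pass threshold between $r_k$ and $r_{k+1}$. What is its exact value?

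\begin{thebibliography}{99}
\bibitem{AS} Agarwal, P.K., Sharathkumar, R.: Streaming algorithms for extent problems in high dimensions. Algorithmica \textbf{72}, 83--98 (2015)
\bibitem{AKZ} Assadi, S., Karpov, N., Zhang, Q.: Distributed and streaming linear programming in low dimensions. arXiv:1903.05617 (2019)
\bibitem{CRT} Cand\`es, E.J., Romberg, J., Tao, T.: Stable signal recovery from incomplete and inaccurate measurements. Comm. Pure Appl. Math. \textbf{59}, 1207--1223 (2006)
\bibitem{CGW} \c{C}ekirge, N.E., Gay, W., Woodruff, D.P.: Multipass linear sketches for geometric LP-type problems. arXiv:2507.11484 (2025)
\bibitem{CHW} Clarkson, K.L., Hazan, E., Woodruff, D.P.: Sublinear optimization for machine learning. J. ACM \textbf{59}(5) (2012)
\bibitem{DJ} Donoho, D.L., Johnstone, I.M.: Minimax risk over $\ell_p$-balls for $\ell_q$-error. Probab. Theory Related Fields \textbf{99}, 277--303 (1994)
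\bibitem{FK} Frieze, A., Kannan, R.: Quick approximation to matrices and applications. Combinatorica \textbf{19}, 175--220 (1999)
\bibitem{GW} Goemans, M.X., Williamson, D.P.: Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM \textbf{42}, 1115--1145 (1995)
\bibitem{GM} Guha, S., McGregor, A.: Tight lower bounds for multi-pass stream computation via pass elimination. In: Proc. ICALP (2008)
\bibitem{HA} Haines, S., Loeppky, J., Tseng, P., Wang, X.: Convex relaxations of the weighted maxmin dispersion problem. SIAM J. Optim. \textbf{23}, 2264--2294 (2013)
\bibitem{KS} Kalyanasundaram, B., Schnitger, G.: The probabilistic communication complexity of set intersection. SIAM J. Discrete Math. \textbf{5}, 545--557 (1992)
\bibitem{KK} Kapralov, M., Krachun, D.: An optimal space lower bound for approximating MAX-CUT. In: Proc. STOC (2019)
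\bibitem{LXX} Li, L., Xia, Y., Xu, Z.: Maximin dispersion over simple polyhedral domains: strong NP-completeness and exact algorithms. arXiv:2611.22578 (2026)
\bibitem{MNSW} Miltersen, P.B., Nisan, N., Safra, S., Wigderson, A.: On data structures and asymmetric communication complexity. J. Comput. System Sci. \textbf{57}, 37--49 (1998)
\bibitem{MEB} Minimum enclosing balls in high dimensions: optimal approximation across models. Preprint, arXiv:2612.12054 (2026)
\bibitem{Ra} Razborov, A.A.: On the distributional complexity of disjointness. Theoret. Comput. Sci. \textbf{106}, 385--390 (1992)
\bibitem{Sch} Sch\"utt, C.: Entropy numbers of diagonal operators between symmetric Banach spaces. J. Approx. Theory \textbf{40}, 121--128 (1984)
\bibitem{WX} Wang, S., Xia, Y.: On the ball-constrained weighted maximin dispersion problem. SIAM J. Optim. \textbf{26}, 1565--1588 (2016)
\bibitem{WXW} Wu, Z., Xia, Y., Wang, S.: Approximation of the weighted maximin dispersion problem over $\ell_p$-ball: SDP relaxation is misleading. arXiv:1606.06421 (2016)
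\end{thebibliography}
\end{document}
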